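# Prediction Sets with Arbitrarily Many Intervals: Sharp Coverage Estimation with Interval Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an outcome $Y$ is seen only through a bracket $[Y^L,Y^U]$, the worst-case coverage of a prediction set is the probability that it contains the bracket. Liu, de Paula and Tamer (2025) estimate this probability over unions of at most $M$ intervals, with $M$ fixed. This paper determines the cost of removing that bound. The largest coverage error then equals the Hausdorff distance, in total variation, between the identified set for the law of $Y$ and its sample analogue. We find the expected error for every bracket distribution and sample size, up to universal constants and an additive $n^{-1/2}$, and prove a matching local minimax bound. This gives a necessary and sufficient condition for a root-$n$ rate. When the endpoints have a regular joint density $q$, the error is asymptotic to
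$$\sqrt{\frac{\log\log n}{n}}\int\sqrt{q(y,y)}\,dy .$$
Both the rate and the constant are locally minimax under any finite degree of smoothness. With covariates, the kernel estimator keeps its fixed-$M$ rate, so oracle prediction sets can be estimated without bounding their number of components.

## 1 Introduction

Many economic outcomes are recorded as ranges. A survey respondent reports an income band, and an employer advertises a salary range. The analyst sees a bracket $I=[Y^L,Y^U]$ that contains the outcome $Y$.

Liu, de Paula and Tamer (2025), henceforth LPT, study prediction from such data. They show that the smallest coverage of a set $C$, over all laws of $Y$ compatible with the brackets, is $P(I\subseteq C)$. Their oracle prediction set minimises volume subject to $P(I\subseteq C)\ge1-\alpha$. To estimate it, they assume a fixed bound on its number of components and search over unions of at most $M$ intervals.

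The reason for such a bound is familiar from point data. If $Y$ is continuous and observed exactly, the largest gap between empirical and true coverage over unions of $M\le n$ intervals has order $\sqrt{M/n}$. Without a bound, the sample itself is a set with empirical coverage one and true coverage zero. We ask what happens with brackets. How well can the worst-case coverage of *all* prediction sets be estimated at once?

A rough calculation suggests a very different answer. Suppose $(Y^L,Y^U)$ has a density $q$. An interval of small length $\ell$ near $y$ contains the bracket with probability about $q(y,y)\ell^2/2$, so its sampling error is about $\ell\sqrt{q(y,y)/(2n)}$. This is proportional to $\ell$, so cutting a set into more pieces does not increase the total error. The remaining way to overfit is to pick, at each location, the most favourable of about $\log n$ lengths. That choice gains a factor $\sqrt{2\log\log n}$.

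We prove that this calculation gives the exact asymptotics, and that no estimator improves the constant. In particular, the cost of allowing $M$ intervals falls from $\sqrt M$ to $\sqrt{\log\log M}$.

We also answer the question without assumptions on the censoring. One deterministic packing functional gives the order of the error and of the local minimax risk at every bracket distribution. This includes fixed brackets, exact reports and their mixtures. Finally, we apply the results to prediction sets, with and without covariates.

### Literature review

Minimum-volume sets are usually learned over a class of restricted complexity (Scott and Nowak, 2006). Gao et al. (2025) prove that distribution-free volume optimality over all sets is impossible for point data, and obtain it for unions of $M$ intervals. LPT use the Vapnik–Chervonenkis (VC) property of the corresponding class of bracket events.

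In partial identification, Chernozhukov, Hong and Tamer (2007) and Beresteanu and Molinari (2008) give Hausdorff rates for finite-dimensional identified sets. Galichon and Henry (2011) reduce the inequalities that define an identified set to a core-determining class. Such a class determines the set, but need not control its estimation error in total variation. For point data, no estimator is consistent in total variation at every law (Devroye and Györfi, 1990). Nieto-Barba, Miranda and Montes (2026) study extensions of total variation to non-additive measures.

Uniform laws of large numbers for empirical capacities go back to Molchanov (1987). Our Proposition 2 is an elementary result of that kind. For rates, the best general bound we know comes from viewing the events $\{I\subseteq C\}$ as monotone subsets of the plane. For bounded densities on a square, this gives $(\log n)^{3/4}/\sqrt n$ (Rhee and Talagrand, 1988; Leighton and Shor, 1989). For disjoint fixed brackets the problem is multinomial. The Borisov–Durst theorem (see Dudley, 2014) and the bounds of Berend and Kontorovich (2013) then apply. Theorem 1 extends the resulting rate characterisation to arbitrary overlapping brackets.

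The closest precedents for the iterated logarithm concern the variation of Brownian motion (Taylor, 1972) and of partial sums and empirical processes (Qian, 1998; Lewko and Lewko, 2011). The idea of covering the line by intervals with unusually large increments comes from that work. Those papers treat nonlinear functions of increments in one parameter, whereas we sum a planar empirical process over triangles along the diagonal. We also borrow shifted dyadic grids and a John–Nirenberg stopping argument from harmonic analysis, contention resolution from combinatorial optimisation (Chekuri, Vondrák and Zenklusen, 2014), and the Hájek–Le Cam approach to local minimax bounds.

### Outline

Section 2 defines the coverage error and relates it to the identified set. Section 3 treats arbitrary bracket distributions, and Section 4 gives exact asymptotics under random censoring. Section 5 returns to prediction sets, and Section 6 concludes. All proofs are in Appendix A.

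## 2 Setup and definitions

Let $I_1,\dots,I_n$ be independent brackets with law $Q$ on $\mathbb H=\{(l,u)\in\mathbb R^2:l\le u\}$, and let $Q_n$ be their empirical law. Covariates are introduced in Section 5. For $C\subseteq\mathbb R$, write
$$\langle C\rangle=\{(l,u)\in\mathbb H:[l,u]\subseteq C\},\qquad Q\langle C\rangle=P(I\subseteq C).$$

The letter $J$ denotes a compact interval, possibly a point, and $|C|$ denotes Lebesgue measure. Let $\mathcal C_M$ be the class of unions of at most $M$ disjoint compact intervals. Let $\mathcal C=\mathcal C_\infty$ be the class of all finite unions. For a signed measure $\xi$ on $\mathbb H$, put $\|\xi\|_M=\sup_{C\in\mathcal C_M}|\xi\langle C\rangle|$. Throughout, we omit the subscript $M$ when $M=\infty$.

Brackets are connected. Hence, for disjoint $J_1,\dots,J_m$,
$$\xi\Big\langle\bigcup_kJ_k\Big\rangle=\sum_k\xi\langle J_k\rangle,\qquad \sum_k|\xi\langle J_k\rangle|\le2\|\xi\|.\tag{1}$$

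**Definition 1 (Uniform coverage error).** For $1\le M\le\infty$, let $\Delta_{n,M}=\|Q_n-Q\|_M$.

Approximation from outside shows that rational endpoints suffice, so $\Delta_{n,M}$ is measurable. Changing one observation changes it by at most $1/n$, so the Efron–Stein inequality gives
$$\operatorname{Var}(\Delta_{n,M})\le1/n.\tag{2}$$

The identified set $\mathcal P(Q)$ consists of the laws of all $Y$ that can be coupled with $I\sim Q$ so that $Y\in I$ almost surely. Let $d_H$ be the Hausdorff distance induced by the total variation distance $\sup_A|P(A)-P'(A)|$.

**Proposition 1.** *For all $Q$ and $Q'$, $d_H(\mathcal P(Q),\mathcal P(Q'))=\|Q-Q'\|$. In particular, $\Delta_n=d_H(\mathcal P(Q_n),\mathcal P(Q))$.*

Thus $\Delta_n$ also bounds the error in the plug-in sharp bounds on $Ef(Y)$, simultaneously for all Borel functions $f:\mathbb R\to[0,1]$.

**Definition 2 (Minimax risk).** For a family $\mathcal N$ of bracket laws, let
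$$\mathcal R_{n,M}(\mathcal N)=\inf_{\hat T}\sup_{Q'\in\mathcal N}E_{Q'}\sup_{C\in\mathcal C_M}\big|\hat T(C)-Q'\langle C\rangle\big|,$$
where $\hat T$ ranges over all real-valued set functions computed from $n$ observations.

An estimator $\hat{\mathcal P}$ of the identified set gives $\hat T(C)=\inf_{P\in\hat{\mathcal P}}P(C)$, whose error is at most the Hausdorff error of $\hat{\mathcal P}$. Our lower bounds therefore apply to every estimator of the identified set as well.

## 3 Consistency and rates

The only obstacle to consistency is an exactly observed continuous component.

**Proposition 2.** *Let $\mathbb H_0$ be the set of points $(y,y)$ that are not atoms of $Q$. Then $\Delta_n\to Q(\mathbb H_0)$ almost surely.*

To describe the rate, recall that a cell of small probability $p$ is estimated with mean absolute error of order $\min\{p,\sqrt{p/n}\}$. Choosing disjoint intervals before seeing the data leads to the quantity
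$$S_n(Q)=\sup_{J_1,\dots,J_m\text{ disjoint}}\ \sum_k\min\Big\{Q\langle J_k\rangle,\sqrt{Q\langle J_k\rangle/n}\Big\}.$$
One can gain more by keeping overlapping candidates and using each only when its error is unusually large. A candidate used with probability $w$ can contribute about $\sqrt{\log(e/w)}$ standard deviations. This motivates the following definition.

**Definition 3 (Packing functional).** A *fractional packing* is a finite family $(J_k,A_k,w_k)$ such that the $A_k\subseteq\langle J_k\rangle$ are disjoint Borel sets, $0<w_k\le1$, and $\sum_kw_k\mathbb 1\{y\in J_k\}\le1$ for every $y$. Define
$$\Gamma_n(Q)=\sup\sum_kw_k\min\left\{Q(A_k),\ \sqrt{\frac{Q(A_k)\log(e/w_k)}{n}}\right\},$$
where the supremum is over all fractional packings.

Taking all weights equal to one gives $n^{-1/2}\le S_n(Q)\le\Gamma_n(Q)\le1$.

**Theorem 1.** *Let $\mathcal N(Q)=\{Q':Q/2\le Q'\le2Q\}$. For every $Q$ and every $n\ge1$, the three quantities*
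$$\Gamma_n(Q),\qquad E_Q\Delta_n+n^{-1/2},\qquad \mathcal R_n(\mathcal N(Q))+n^{-1/2}$$
*are within universal constant factors of one another.*

So, up to the parametric term, the sample analogue is rate-optimal at every bracket distribution. It matches an estimator that is told the distribution in advance to within a factor of two.

**Corollary 1.**

1. *For a universal constant $c$, $\ S_n(Q)\le\Gamma_n(Q)\le c\,S_n(Q)\sqrt{\log\log(16n)}$.*
2. *We have $\Delta_n=O_p(n^{-1/2})$ if and only if*
$$\Gamma(Q):=\sup\sum_kw_k\sqrt{Q(A_k)\log(e/w_k)}<\infty,$$
*where the supremum is again over fractional packings. If $\Gamma(Q)=\infty$, then $\sqrt n\,\Delta_n\to\infty$ in probability and $\sqrt n\,\mathcal R_n(\mathcal N(Q))\to\infty$.*

**Example 1 (Fixed brackets).** Suppose $Q$ is carried by countably many disjoint brackets with masses $p_1,p_2,\dots$. Since $w\sqrt{\log(e/w)}\le1$ and the square root is subadditive, $\Gamma(Q)=\sum_k\sqrt{p_k}$. This recovers the Borisov–Durst condition.

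**Example 2 (Narrow brackets).** Suppose $Q$ has a density on $\{0\le l<u\le1\}$ that lies between two positive multiples of $f(u-l)$.

- (a) If $f(t)=t^{\beta-1}$ with $0<\beta<1$, then $E\Delta_n\asymp n^{-\beta/(1+\beta)}$.
- (b) If $f$ is bounded and nondecreasing, then $\Delta_n=O_p(n^{-1/2})$ if and only if $f(t)=O(1/\log\log(1/t))$ as $t\downarrow0$.

Both claims are verified in Appendix A.2. Part (b) shows that the weights in Definition 3 are needed, because $S_n(Q)=O(n^{-1/2})$ for every bounded $f$.

## 4 Exact asymptotics under random censoring

We now consider continuously distributed brackets.

**Assumption 1 (Regularity).** The law $Q$ has a density $q$ on $\mathbb H$ that is continuous at $(y,y)$, as a function on $\mathbb H$, for almost every $y$. For some integrable $g\ge0$, $q(l,u)\le g(l)g(u)$.

Every continuous density with compact support qualifies. Under Assumption 1,
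$$\kappa(Q)=\int\sqrt{q(y,y)}\,dy$$
is finite. It is unchanged by a smooth increasing transformation of the outcome, such as taking logarithms.

**Theorem 2.** *Suppose Assumption 1 holds. Let $M=M_n\to\infty$, with $M=\infty$ allowed, and put $L_n=\log\log\min\{M_n,n\}$. Then*
$$\sqrt{n/L_n}\;\Delta_{n,M}\longrightarrow\kappa(Q)\quad\text{in mean square.}$$

**Example 3.** Figure 1 of LPT uses brackets with a standard normal centre and an independent exponential half-width of rate 2. Here $q(l,u)=\varphi((l+u)/2)e^{-(u-l)}$, where $\varphi$ is the standard normal density. Assumption 1 holds with $g$ proportional to $e^{-|y|}$, and $\int\sqrt\varphi=(8\pi)^{1/4}$. Therefore
$$d_H\big(\mathcal P(Q_n),\mathcal P(Q)\big)=\big((8\pi)^{1/4}+o_p(1)\big)\sqrt{\frac{\log\log n}{n}}.$$

The error in Theorem 2 comes from short components, so one might expect smoothing to remove the iterated logarithm. The next theorem rules this out. For $r\in\mathbb N$ and $\eta>0$, let $\mathcal N_{r,\eta}(Q)$ consist of the laws with density proportional to $e^fq$, where $f\in C_c^\infty(\mathbb R^2)$ and all partial derivatives of $f$ of orders $0,\dots,r$ are bounded by $\eta$.

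**Theorem 3.** *Under the conditions of Theorem 2, for every $r$ and $\eta$,*
$$\kappa(Q)\le\liminf_{n\to\infty}\sqrt{\frac n{L_n}}\,\mathcal R_{n,M}(\mathcal N_{r,\eta}(Q))\le\limsup_{n\to\infty}\sqrt{\frac n{L_n}}\sup_{Q'\in\mathcal N_{r,\eta}(Q)}E_{Q'}\Delta_{n,M}\le e^{2\eta}\kappa(Q).$$

Letting $\eta\downarrow0$ shows that the unsmoothed sample analogue is locally asymptotically minimax, including the constant.

## 5 Prediction sets without a component bound

Theorem 1 shows that the usual Rademacher margin (Koltchinskii, 2001) has the order $\Gamma_n(Q)$ at every distribution. Let $e_1,\dots,e_n$ be independent random signs, and for $\delta\in(0,1)$ put
$$\hat\psi_n=2\sup_{C\in\mathcal C}\Big|\frac1n\sum_ie_i\mathbb 1\{I_i\subseteq C\}\Big|+5\sqrt{\frac{\log(1/\delta)}{2n}}.$$
By (1), the supremum can be computed by weighted interval scheduling over the observed endpoints.

**Corollary 2.** *For every $Q$ and $n$, $P(\Delta_n\le\hat\psi_n)\ge1-\delta$ and $E\hat\psi_n\le c_\delta\Gamma_n(Q)$, where $c_\delta$ depends only on $\delta$.*

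On this event, every $C\in\mathcal C$ with $Q_n\langle C\rangle\ge1-\alpha+\hat\psi_n$ has worst-case coverage at least $1-\alpha$, however it was chosen.

Now let $(X_i,I_i)$ be i.i.d. with $X_i\in\mathbb R^d$. Following LPT, define
$$P(C;x)=P(I\subseteq C\mid X=x),\qquad P_n(C;x)=\frac{\sum_iK((X_i-x)/h)\,\mathbb 1\{I_i\subseteq C\}}{\sum_iK((X_i-x)/h)}.$$

**Assumption 2 (Estimation with covariates).** The set $\mathcal X'\subset\mathbb R^d$ is compact, and the first two conditions below hold on an open neighbourhood of it.

1. $X$ has a density $p$ that is bounded above and away from zero. The functions $p$ and $p(\cdot)P(C;\cdot)$ have continuous second derivatives, bounded uniformly over $C\in\mathcal C$.
2. For some finite measure $\nu$ on $\mathbb R$, $P(J;x)\le\nu(J)^2$ for all $J$ and $x$.
3. The kernel $K$ is a symmetric Lipschitz probability density with compact support.
4. $h\to0$, $\ nh^d/\log n\to\infty$, and $\log(1/h)/\log\log n\to\infty$.

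The measure $\nu$ may have atoms. Condition 2 therefore covers mixtures of finitely many fixed brackets with densities bounded by $g(l)g(u)$. Condition 4 is the bandwidth condition of LPT.

**Theorem 4.** *Suppose Assumption 2 holds, and let $r_n=\sqrt{\log(1/h)/(nh^d)}+h^2$.*

1. *We have $\sup_{x\in\mathcal X'}\sup_{C\in\mathcal C}|P_n(C;x)-P(C;x)|=O_p(r_n)$.*
2. *Suppose the oracle sets $C^*(x)\in\mathcal C$ satisfy the separation condition of LPT. That is, for each $\epsilon>0$ there is $\delta>0$ such that, for all $x\in\mathcal X'$ and $C\in\mathcal C$,*
$$|C|\le|C^*(x)|\ \text{ and }\ |C\triangle C^*(x)|>\epsilon\quad\Longrightarrow\quad P(C;x)<1-\alpha-\delta.$$
*Let $\hat C(x)$ minimise $|C|$ over all of $\mathcal C$ subject to $P_n(C;x)\ge1-\alpha-\psi_n$, where $\psi_n\downarrow0$ and $r_n/\psi_n\to0$. Then $\sup_{x\in\mathcal X'}|\hat C(x)\triangle C^*(x)|=o_p(1)$.*

LPT obtain the rate $r_n$, almost surely, for fixed $M$. Under Assumption 2 the same rate holds in probability with $M=\infty$, and the number of oracle components need not be bounded in $x$.

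## 6 Conclusion

Interval outcomes limit how much a prediction set can overfit. The functional $\Gamma_n$ measures this for every bracket distribution. Under regular random censoring, searching over all sets costs at most an iterated logarithm, with a constant determined by the density of very narrow brackets.

Two limitations remain. By Proposition 2, uniform coverage estimation still needs a restriction when some outcomes are exact and continuously distributed. Also, LPT use the component bound a second time, to control the volume added by conformal dilation, and we have not removed it from that step.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Proposition 1.** Fix a nonempty $C\in\mathcal C$. As in LPT, let $Y$ be the leftmost point of $I$ at maximal distance from $C$. Its law $P\in\mathcal P(Q)$ satisfies $P(C)=Q\langle C\rangle$. Every $P'\in\mathcal P(Q')$ satisfies $P'(C)\ge Q'\langle C\rangle$. Hence $d_H\ge Q'\langle C\rangle-Q\langle C\rangle$, and by symmetry $d_H\ge\delta:=\|Q-Q'\|$.

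For the converse we use Theorem 11 of Strassen (1965). For $A\subseteq\mathbb H$, let $U(A)$ be the union of the brackets in $A$. The theorem gives a coupling of $Y\sim P$ and $I'\sim Q'$ with $\Pr(Y\in I')\ge1-\delta$, provided $Q'(A)\le P(U(A))+\delta$ for every open $A$. By inner regularity it suffices to check compact $A$.

Let $P\in\mathcal P(Q)$ and let $A$ be compact. Then $U(A)$ is compact, and its closed $\epsilon$-neighbourhoods belong to $\mathcal C$ and decrease to it. Therefore
$$Q'(A)\le Q'\langle U(A)\rangle\le Q\langle U(A)\rangle+\delta\le P(U(A))+\delta.$$
In the resulting coupling, let $Y'$ be the point of $I'$ nearest to $Y$. Its law belongs to $\mathcal P(Q')$ and is within $\delta$ of $P$. By symmetry, $d_H\le\delta$. ∎

### A.2 Proofs for Section 3

**Proof of Proposition 2.** Let $C$ be the finite set of values observed in $\mathbb H_0$. Then $Q_n\langle C\rangle=Q_n(\mathbb H_0)$ and $Q\langle C\rangle=0$, so $\liminf\Delta_n\ge Q(\mathbb H_0)$.

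Given $\epsilon>0$, choose $B$ with $Q(B^c)<Q(\mathbb H_0)+\epsilon$, where $B$ consists of finitely many diagonal atoms and all brackets in $[-t,t]$ of length at least $1/t$. Only a bounded number of components of any $C$ can contain a bracket from $B$. The sets $B\cap\langle C\rangle$ therefore form a VC class, on which $Q_n-Q\to0$ uniformly almost surely. The remaining error is at most $\max\{Q_n(B^c),Q(B^c)\}$. ∎

We next give three lemmas. They use the inequality of Bousquet (2002). Let $W=\sup_f|\sum_if(Z_i)|$, where the $Z_i$ are i.i.d. and $f$ ranges over a countable class of centred functions with $|f|\le1$ and variance at most $\sigma^2$. Then $W\le EW+\sqrt{2t(n\sigma^2+2EW)}+t/3$ with probability at least $1-e^{-t}$. Consequently,
$$P\big(W>2EW+\sqrt{2n\sigma^2t}+2t\big)\le e^{-t}.\tag{3}$$

For an interval $R$ of any type, put $Z(R)=\sup_{J\subseteq R}|(Q_n-Q)\langle J\rangle|$.

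**Lemma 1.** *For a universal $c_0$, $\ EZ(R)^2\le c_0^2\,Q\langle R\rangle/n$, and for all $t\ge0$,*
$$P\Big(Z(R)>(c_0+\sqrt{2t})\sqrt{Q\langle R\rangle/n}+2t/n\Big)\le e^{-t}.$$

*Proof.* The sets $\langle J\rangle$ with $J\subseteq R$ are quadrants intersected with $\mathbb H$. They form a VC class with envelope $\mathbb 1_{\langle R\rangle}$. For such a class, the $L^2$ norm of the supremum of the empirical process is at most a constant times the $L^2$ norm of the envelope (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). This is the first claim. The second follows from (3) after enlarging $c_0$. ∎

**Lemma 2.** *If $Q\ge\gamma Q'$ with $0<\gamma<1$, then $\gamma E_{Q'}\Delta_{n,M}\le E_Q\Delta_{n,M}+1/(2\sqrt n)$.*

*Proof.* Write $Q=\gamma Q'+(1-\gamma)Q''$ and generate the sample from this mixture. Condition on the mixture labels and on the $N$ observations $I_i'$ drawn from $Q'$. The conditional mean of $n(Q_n-Q)$ is
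$$\sum_{i\le N}(\delta_{I_i'}-Q')+(N-\gamma n)(Q'-Q'').$$
The second term has expected norm at most $\sqrt n/2$.

An empirical law of size $n$ is the average of the empirical laws of its subsamples of size $k$. Hence $E\|\sum_{i\le k}(\delta_{I'_i}-Q')\|_M\ge kE_{Q'}\Delta_{n,M}$ for $k\le n$. Jensen's inequality and $EN=\gamma n$ finish the proof. ∎

The third lemma bounds $\Delta_n$ after a monotone change of units. A *scale* of length $s\ge1/n$ is a pair of functions $v^-\le v^+$ from $\mathbb R$ to $[0,s]$ such that $v^+(a)\le v^-(b)$ whenever $a<b$. For $J=[a,b]$ and any interval $D$, put
$$J^*=[v^-(a),v^+(b)],\qquad\tilde D=\{y:[v^-(y),v^+(y)]\subseteq D\}.$$
Disjoint intervals $J$ have images $J^*$ with disjoint interiors. The set $\tilde D$ is an interval, and $J\subseteq\tilde D$ if and only if $J^*\subseteq D$. The map $D\mapsto\tilde D$ preserves inclusion and disjointness.

Halve the intervals $[0,3s)$ and $[-s,2s)$ repeatedly, stopping when the pieces have length in $[1/n,2/n)$. This gives two finite binary trees of half-open intervals, which we call *nodes*. The nodes at each depth have total length $6s$. For a node $D$, put
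$$\sigma_D^2=\frac{Q\langle\tilde D\rangle}{n|D|^2}.$$
We use the convention $e^{-1/0}=0$.

**Lemma 3.** *If $\sigma_D\le1$ for all nodes, then for a universal $c$ and every $\lambda\ge1$,*
$$E\Delta_n\le c\Big(\lambda s+\sum_D|D|e^{-\lambda^2/\sigma_D^2}\Big).$$

*Proof.* At depth $j$, nodes have length $\ell_j=3s2^{-j}$. Since $s/\ell_j=2^j/3$, endpoints from different trees are at least $\ell_j/3$ apart. So any subinterval of $[0,s]$ shorter than $\ell_j/3$ lies in a node of depth $j$.

Fix $C\in\mathcal C$ and assign each component $J$ to a deepest node $D\supseteq J^*$. Either $D$ is a leaf or $|D|\le6|J^*|$.

The components assigned to leaves contribute at most $\sum_{\text{leaves}}(Q_n+Q)\langle\tilde D\rangle$ to $|(Q_n-Q)\langle C\rangle|$. This bound does not depend on $C$, and its mean is at most $2\sum_{\text{leaves}}n|D|^2\le24s$.

Every other node receives at most six components, and $\sum_J|J^*|\le s$. With $a=c_0+4\lambda$, these components contribute at most
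$$6as+6\sum_D\big(Z(\tilde D)-a|D|\big)_+ .$$
Put $t_D=\min\{\lambda^2/\sigma_D^2,\ \lambda n|D|\}$. Since $\sigma_D\le1$ and $n|D|\ge1$, Lemma 1 with $t=t_D+u$ gives
$$P\big(Z(\tilde D)/|D|-a>\sqrt{2u}+2u\big)\le e^{-t_D-u},\qquad u\ge0.$$
Integrating gives
$$E\big(Z(\tilde D)-a|D|\big)_+\le4|D|e^{-t_D}\le4|D|\big(e^{-\lambda^2/\sigma_D^2}+e^{-n|D|}\big).$$
The lemma follows because
$$\sum_D|D|e^{-n|D|}\le6s\sum_{i\ge0}e^{-2^i}\le6s.\tag{4}$$
∎

**Proof of Theorem 1.** Steps 1–3 prove $E\Delta_n\le c\,\Gamma_n(Q)$. Steps 4 and 5 prove the lower bound.

*Step 1: choice of scale.* For an interval $R$, let $\Phi(R)$ be the supremum in Definition 3 restricted to packings with all $J_k\subseteq R$. Packings in disjoint intervals can be combined, so $\Phi$ is superadditive. Take
$$s=\Gamma_n(Q),\qquad v^-(y)=\Phi((-\infty,y)),\qquad v^+(y)=\Phi((-\infty,y]).$$
Superadditivity gives $\Phi(J)\le|J^*|$. Every packing in $\tilde D$ lies in some compact $J\subseteq\tilde D$, so
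$$\Phi(\tilde D)\le|D|.\tag{5}$$

In lower bounds for $\Phi$ we may also use noncompact intervals. To do so, exhaust them by compact intervals $J$ and replace $A$ by $A\cap\langle J\rangle$. In particular, a single interval of weight one gives
$$\min\Big\{Q\langle\tilde D\rangle,\sqrt{Q\langle\tilde D\rangle/n}\Big\}\le|D|.$$
Since $n|D|\ge1$, this implies $\sigma_D\le1$.

*Step 2: a stopping argument.* Fix one of the two trees. Let $A_D$ be $\langle\tilde D\rangle$ with the sets $\langle\tilde D'\rangle$ of the children $D'$ of $D$ removed. The sets $A_D$ are disjoint. Put
$$\tau_D=\frac{Q(A_D)}{n|D|^2}\le1,\qquad p_D=e^{-16/\tau_D},\qquad w_D=p_D\,\mathbb 1\{Q(A_D)\ge4|D|\}.$$
If $w_D>0$, then
$$\min\Big\{Q(A_D),\sqrt{Q(A_D)\log(e/w_D)/n}\Big\}\ge4|D|.\tag{6}$$
If $w_D=0$, then $p_D\le e^{-4n|D|}$.

Let $B$ be the maximum over nodes $R$ of $|R|^{-1}\sum_{D\subseteq R}w_D|D|$, and fix a maximising $R$. Let $\mathcal F$ consist of the nodes $D\subseteq R$ with $\sum_{D\subseteq D'\subseteq R}w_{D'}\le1$.

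For each $y$, the nodes with $y\in\tilde D$ form a chain. So the triples $(\tilde D,A_D,w_D)$ with $D\in\mathcal F$ and $w_D>0$ form a fractional packing in $\tilde R$. By (5) and (6),
$$\sum_{D\in\mathcal F}w_D|D|\le|R|/4.$$

Let $R_1,R_2,\dots$ be the maximal nodes in $R$ that are not in $\mathcal F$. They are disjoint. The strict ancestors of $R_i$ within $R$ belong to $\mathcal F$ and have total weight greater than $1-w_{R_i}\ge1/2$. Hence
$$\tfrac12\sum_i|R_i|\le\sum_{D\in\mathcal F}w_D|D|\le|R|/4.$$
Every node in $R$ outside $\mathcal F$ lies in some $R_i$. Therefore $B\le1/4+B/2$, so $B\le1/2$.

Apply this bound at the root, and use (4) for the nodes with $w_D=0$. We obtain
$$\sum_Dp_D|D|\le\tfrac32s+6s\le8s.\tag{7}$$

*Step 3: from $\tau_D$ to $\sigma_D$.* Since $Q\langle\tilde D\rangle=\sum_{D'\subseteq D}Q(A_{D'})$,
$$\frac{\sigma_D^2}{2}=\sum_{D'\subseteq D}\frac{|D'|^2}{2|D|^2}\,\tau_{D'}.$$
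The coefficients sum to at most one. The function $t\mapsto e^{-16/t}$ is convex on $[0,1]$ and vanishes at zero. Jensen's inequality and (7) give
$$\sum_D|D|e^{-32/\sigma_D^2}\le\sum_{D'}p_{D'}\sum_{D\supseteq D'}\frac{|D'|^2}{2|D|}\le\sum_{D'}p_{D'}|D'|\le8s.$$
This holds in each tree. Lemma 3 with $\lambda^2=32$ now gives $E\Delta_n\le c\,\Gamma_n(Q)$.

*Step 4: reduction to two posterior draws.* Fix a fractional packing. We may assume $p_k:=Q(A_k)>0$ for all $k$. For independent uniform signs $\theta_k$, define
$$\delta_k=\frac13\min\left\{1,\sqrt{\frac{\log(e/w_k)}{np_k}}\right\},\qquad\Lambda_\theta=\Big(1+\sum_k\theta_k\delta_k\mathbb 1_{A_k}\Big)Q.$$
The total mass $m_\theta$ of $\Lambda_\theta$ lies in $[2/3,4/3]$, so $Q_\theta=\Lambda_\theta/m_\theta\in\mathcal N(Q)$.

Let $\hat T$ have maximal risk $r$ over $\mathcal N(Q)$. We may assume $0\le\hat T\le1$. Observe a Poisson process with intensity $3n\Lambda_\theta$, and list its $N$ points in random order. Given $\theta$ and $N$, they are i.i.d. from $Q_\theta$.

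If $N\ge n$, estimate $\Lambda_\theta\langle\cdot\rangle$ by $N/(3n)$ times $\hat T$ computed from the first $n$ points. Otherwise estimate it by zero, in which case the error is at most $m_\theta\le2|N/(3n)-m_\theta|$. Since $E|N/(3n)-m_\theta|\le2/(3\sqrt n)$, this estimator has risk at most $\frac43(r+n^{-1/2})$.

Draw $\theta'$ from the posterior, independently of $\theta$ given the data. The data have the same joint law with $\theta'$ as with $\theta$. The triangle inequality gives
$$E\|\Lambda_\theta-\Lambda_{\theta'}\|\le\tfrac83(r+n^{-1/2}).\tag{8}$$

*Step 5: selecting disjoint intervals.* The posterior factorises, with the $k$th factor depending only on the count in $A_k$. So the variables $\eta_k=(\theta_k-\theta_k')/2$ are independent and symmetric.

Let $f_\pm$ be the Poisson mass functions with means $3np_k(1\pm\delta_k)$. By the Cauchy–Schwarz inequality,
$$P(\eta_k\ne0)=\sum\frac{f_+f_-}{f_++f_-}\ge\frac12\Big(\sum\sqrt{f_+f_-}\Big)^2=\frac12e^{-6np_k\left(1-\sqrt{1-\delta_k^2}\right)}\ge\frac12\Big(\frac{w_k}{e}\Big)^{2/3}\ge\frac{w_k}4.$$

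Using independent coins, declare $k$ *active* on a subevent of $\{\eta_k\ne0\}$ of probability exactly $w_k/4$. *Retain* an active $k$ if no other active interval contains the left endpoint of $J_k$. The retained intervals are disjoint. By the packing constraint and a union bound, $k$ is retained with probability at least $3w_k/16$.

Given the coins and all the $|\eta_j|$, the signs of the nonzero $\eta_j$ are independent and uniform. Also,
$$(\Lambda_\theta-\Lambda_{\theta'})\langle J_k\rangle=2\sum_j\eta_j\delta_jQ(A_j\cap\langle J_k\rangle).$$
For retained $k$, multiplying by $\eta_k$ shows that the conditional mean absolute value of this sum is at least $2\delta_kp_k$. By (1),
$$2E\|\Lambda_\theta-\Lambda_{\theta'}\|\ge\frac18\sum_kw_k\min\Big\{p_k,\sqrt{p_k\log(e/w_k)/n}\Big\}.$$
Together with (8), this gives $\Gamma_n(Q)\le43\,(\mathcal R_n(\mathcal N(Q))+n^{-1/2})$.

Finally, Lemma 2 with $\gamma=1/2$ gives $\mathcal R_n(\mathcal N(Q))\le2E_Q\Delta_n+n^{-1/2}$. Combining these two bounds with Step 3 and $n^{-1/2}\le\Gamma_n(Q)$ proves the theorem. ∎

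**Proof of Corollary 1.** Repeat Step 1 with $S_n$ in place of $\Gamma_n$. This gives a scale of length $s=S_n(Q)\le1$ with all $\sigma_D\le1$. Its trees have at most $k=1+\log_2(3n)$ levels. Lemma 3 with $\lambda^2=1+\log k$ gives $E\Delta_n\le cS_n(Q)\sqrt{\log\log(16n)}$. Part 1 follows from Theorem 1.

Part 2 follows from Theorem 1, (2), and the fact that $\sqrt n\,\Gamma_n(Q)$ increases to $\Gamma(Q)$. ∎

**Verification of Example 2.** For the upper bounds, use the scale $v^\pm(y)=s\min\{1,\max\{0,y\}\}$.

In case (a), $Q\langle J\rangle\asymp|J|^{1+\beta}$ for $J\subseteq[0,1]$. If $s$ is a large multiple of $n^{-\beta/(1+\beta)}$, then $\sigma_D^2\le(n|D|)^{\beta-1}$. Lemma 3 with $\lambda=1$ gives $E\Delta_n=O(s)$. For the lower bound, take $m\asymp n^{1/(1+\beta)}$ disjoint intervals of length $1/(2m)$. Each has $Q\langle J\rangle\asymp1/n$, so $S_n(Q)\gtrsim m/n$, and Theorem 1 applies.

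In case (b), $Q\langle J\rangle\lesssim|J|^2f(|J|)$. Suppose $f(t)=O(1/\log\log(1/t))$, and let $s$ be a large multiple of $n^{-1/2}$. Then $\sigma_D^2\le1/\log(j+3)$ at depth $j$. Lemma 3 with $\lambda^2=2$ gives $E\Delta_n=O(n^{-1/2})$.

Conversely, give weight $1/(2k)$ to each closed dyadic interval $J\subseteq[0,1]$ of depth $1,\dots,k$. Let $A_J$ be the set of brackets in $J$ longer than $|J|/2$. This is a fractional packing with $Q(A_J)\gtrsim|J|^2f(2^{-k-1})$. Hence $\Gamma(Q)\gtrsim\sqrt{f(2^{-k-1})\log k}$. Corollary 1 and the monotonicity of $f$ give necessity. ∎

### A.3 Proofs for Section 4

We prove an upper bound for the sample analogue and a lower bound for all estimators, and then combine them. Write $\kappa=\kappa(Q)$ and $N=\min\{M,n\}$. Constants may now depend on $Q$.

**Lemma 4.** *Under the conditions of Theorem 2, $\limsup\sqrt{n/L_n}\,E\Delta_{n,M}\le\kappa$.*

*Proof.* We may assume $g>0$. Transform all brackets by $F(y)=\int_{-\infty}^yg$, an increasing homeomorphism onto a bounded interval $(0,s)$. This leaves $\Delta_{n,M}$ unchanged. In the new units, $Q\langle J\rangle\le|J|^2/2$ for every $J$. Put
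$$\rho_\delta(z)=\sup\Big\{\sqrt{2Q\langle J\rangle}\big/|J|:\ z\in J,\ 0<|J|\le2\delta\Big\}\le1.$$
By Assumption 1 and Lebesgue's differentiation theorem, $\rho_\delta(F(y))\to\sqrt{q(y,y)}/g(y)$ for almost every $y$ as $\delta\downarrow0$. Dominated convergence gives
$$\int_0^s\rho_\delta(z)\,dz\longrightarrow\kappa.\tag{9}$$

Let $\ell=\max\{n^{-1/2},M^{-2}\}$, so that $\log\log(1/\ell)\sim L_n$.

*Short components.* Each component shorter than $\ell$ lies in one of $O(1/\ell)$ fixed intervals $R_i$ of length $2\ell$. If $\ell=n^{-1/2}$, these components contribute at most $\sum_i(Q_n+Q)\langle R_i\rangle$, which has mean $O(\ell)$. If $\ell=M^{-2}$, they contribute at most $M(\sum_iZ(R_i)^2)^{1/2}$, which has mean $O(M\sqrt{\ell/n})$ by Lemma 1. In both cases the mean is $O(n^{-1/2})$.

*Long components.* The other components contribute at most $n^{-1/2}\int_0^sH_n(z)\,dz$, where
$$H_n(z)=\sup\left\{\frac{\sqrt n\,|(Q_n-Q)\langle J\rangle|}{|J|}:\ z\in J\subset(0,s),\ |J|\ge\ell\right\}.$$

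Fix $z$, $\epsilon\in(0,1)$ and $\delta>0$. For $0\le i\le i_n:=\lfloor\log_2(s/\ell)\rfloor$, consider the intervals $J\ni z$ with $2^i\ell\le|J|<2^{i+1}\ell$ and $|J|\le\delta$. Round their endpoints outwards to the grid $z+\epsilon2^{i-1}\ell\,\mathbb Z$. This produces at most $36/\epsilon^2$ intervals $J^+$, with $|J^+|\le(1+\epsilon)|J|$.

Apply Lemma 1 to each $J^+$ with $t_i=t+(1+\epsilon)\log(i+1)$. The failure probabilities sum to at most $c_\epsilon e^{-t}$. Since $\sqrt n|J|\ge2^i$, outside the failure event all these intervals satisfy
$$\frac{\sqrt n\,Z(J^+)}{|J|}\le(1+\epsilon)\rho_\delta(z)(c_0+\sqrt{t_i})+2^{1-i}t_i\le(1+\epsilon)^{3/2}\rho_\delta(z)\sqrt{\log(i_n+1)}+c(1+t).$$
For intervals longer than $\delta$, the ratio in $H_n(z)$ is at most $\sqrt n\,Z(\mathbb R)/\delta$. Integrating the tail bound gives
$$EH_n(z)\le(1+\epsilon)^{3/2}\rho_\delta(z)\sqrt{\log(i_n+1)}+c'_\epsilon+c_0/\delta.$$

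Integrate over $z$, divide by $\sqrt{L_n}$ and let $n\to\infty$. Then let $\delta,\epsilon\downarrow0$ and use (9). ∎

**Lemma 5.** *Under the conditions of Theorem 2, $\liminf\sqrt{n/L_n}\,\mathcal R_{n,M}(\mathcal N_{r,\eta}(Q))\ge\kappa$.*

*Proof.* Assume $\kappa>0$. Fix $\epsilon\in(0,1)$ and an integer $\bar y$ such that $\bar\kappa:=\int_{-\bar y}^{\bar y}\sqrt{q(y,y)}\,dy>0$. Fix $0<a<(1-\epsilon)\bar\kappa$. It suffices to show that the limit inferior is at least $a$.

*Step 1: smooth perturbations at many scales.* Choose a smooth function $0\le\chi\le1$ with compact support in $\{0<l<u<1\}$ and $\int\chi\ge(1-\epsilon)/2$. Choose an integer $b\ge2$ such that $u-l>1/b$ on its support.

Put $k=\lfloor\log N/L_n\rfloor$, so that $\log k\sim L_n$ and $b^k=N^{o(1)}$. Consider the open $b$-adic intervals $D\subseteq(-\bar y,\bar y)$ of length $b^{-j}$ with $k<j\le2k$. Let $\chi_D$ be $\chi$ rescaled from $(0,1)$ to $D$. Brackets in its support lie in $D$ and are longer than $|D|/b$, so these supports are disjoint.

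Let $\mathcal D$ be the family of those $D$ with $\int\chi_D\,dQ\ge|D|^3$, and let $m$ be its size. Then $m=N^{o(1)}$, so $m\le M$ eventually. For $D\in\mathcal D$, put
$$\phi_D=\frac{\chi_D}{\|\chi_D\|_{L^2(Q)}},\qquad\mu_D=\int\phi_D\,dQ\ge\Big(\int\chi_D\,dQ\Big)^{1/2}.$$
The $\phi_D$ are orthonormal. They and their derivatives of order at most $r$ are bounded by $n^{o(1)}$.

By the Cauchy–Schwarz inequality, the vector $\mu=(\mu_D)$ satisfies $|\mu|^2\le Q(u-l\le b^{-k})\to0$. So the covariance matrix $\Sigma=\mathrm{Id}-\mu\mu^\top$ of $\phi=(\phi_D)$ eventually has eigenvalues in $[1/2,1]$.

For almost every $y\in(-\bar y,\bar y)$ with $q(y,y)>0$, we have $|D|^{-2}\int\chi_D\,dQ\to q(y,y)\int\chi$ uniformly over the $k$ intervals $D\ni y$. All $k$ of them therefore eventually belong to $\mathcal D$, so $m\to\infty$. Moreover,
$$\liminf_n\ \min_{D\ni y}\frac{\mu_D}{|D|}\ \ge\ v(y):=\sqrt{(1-\epsilon)q(y,y)/2}.\tag{10}$$

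*Step 2: a Gaussian bound.* For $\theta\in\mathbb R^m$, define
$$G_C(\theta)=\operatorname{Cov}_Q\big(\theta^\top\phi,\mathbb 1_{\langle C\rangle}\big),\qquad\|\theta\|_*=\sup_{C\in\mathcal C_M}|G_C(\theta)|.$$
We claim that, for a standard Gaussian vector $\zeta$,
$$\pi_n:=P\big(\|\zeta\|_*\le a\sqrt{L_n}\big)\longrightarrow0.\tag{11}$$

Let $t=\sqrt{2(1-\epsilon)\log k}$, and let $\mathcal S$ be the family of maximal $D\in\mathcal D$ with $\zeta_D>t$. Shrink each $D\in\mathcal S$ to a compact subinterval that still contains every bracket in the supports of all $\chi_{D'}$ with $D'\subseteq D$. Let $C\in\mathcal C_M$ be the union of these subintervals.

If $D'$ lies in no member of $\mathcal S$, every component of $C$ meeting $D'$ has length at most $|D'|/b$. So $\chi_{D'}$ vanishes on $\langle C\rangle$. Consequently,
$$G_C(\zeta)=\sum_{D\in\mathcal S}\zeta_D\mu_D+\sum_{D\in\mathcal S}\sum_{D'\subsetneq D}\zeta_{D'}\mu_{D'}-Q\langle C\rangle\,\zeta^\top\mu.$$
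The event that $\mathcal S$ equals a given family does not involve the coordinates strictly below that family. Hence the second term has second moment at most $|\mu|^2\le1$. The same bound holds for the third term.

The first term is at least $t\int v_n$, where $v_n=\sum_{D\in\mathcal S}(\mu_D/|D|)\mathbb 1_D$. Since $kP(\zeta_D>t)\gtrsim k^\epsilon/t\to\infty$, each $y$ as in (10) is covered by $\mathcal S$ with probability tending to one. Dominated convergence gives $E\int_{-\bar y}^{\bar y}(v-v_n)_+\to0$. Therefore $G_C(\zeta)\ge((1-\epsilon)\bar\kappa-o_p(1))\sqrt{L_n}$, which proves (11).

*Step 3: a nearly Gaussian posterior.* Give $\theta$ the uniform prior on the ball $\Theta=\{|\theta|\le m^3\}$, and define
$$dQ_\theta=e^{f_\theta-\Psi(\theta)}\,dQ,\qquad f_\theta=n^{-1/2}\theta^\top(\phi-\mu),$$
where $\Psi(\theta)$ is the normalising constant. On $\Theta$, the function $n^{-1/2}\theta^\top\phi$ and its derivatives of order at most $r$ are bounded by $n^{-1/2+o(1)}$. Thus $Q_\theta\in\mathcal N_{r,\eta}(Q)$ for large $n$.

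Taylor expansion gives, uniformly on $\Theta$,
$$n\Psi(\theta)=\tfrac12\theta^\top\Sigma\theta+o(1),\qquad dQ_\theta/dQ=1+f_\theta+O(n^{-1+o(1)}).\tag{12}$$
In particular,
$$\sup_C\big|\sqrt n\,(Q_\theta-Q)\langle C\rangle-G_C(\theta)\big|=o(1).\tag{13}$$

Let $V=n^{-1/2}\sum_i(\phi(I_i)-\mu)$ and $\hat\theta=\Sigma^{-1}V$. The likelihood is $\exp(\theta^\top V-n\Psi(\theta))$. By (12), the posterior density is within a uniform factor $1+o(1)$ of the density of the Gaussian law with mean $\hat\theta$ and covariance $\Sigma^{-1}$, conditioned on $\Theta$.

Also by (12), under $Q_\theta$ the vector $V$ has mean $\Sigma\theta+o(1)$ and total variance at most $2m$. Hence $E_\theta|\hat\theta-\theta|^2\le9m$ for large $n$. The prior probability of $|\theta|>m^3-2m$ is at most $2/m$. So $|\hat\theta|\le m^3-m$ with probability at least $1-11/m$.

On that event, the Gaussian law above gives $\Theta$ mass at least $1-2/m$. For large $n$, the posterior is then at most twice the unconditioned Gaussian law.

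*Step 4: the risk bound.* Given an estimator $\hat T$ and the data, let
$$B=\Big\{\theta\in\mathbb R^m:\ \sup_{C\in\mathcal C_M}\big|\sqrt n\,(\hat T(C)-Q\langle C\rangle)-G_C(\theta)\big|\le a\sqrt{L_n}\Big\}.$$
This set is closed and convex, and $\frac12(B-B)\subseteq\{\|\theta\|_*\le a\sqrt{L_n}\}$.

The standard Gaussian measure $\gamma$ is symmetric and log-concave. So every translate $B'$ of $B$ satisfies
$$\gamma(B')=\sqrt{\gamma(B')\gamma(-B')}\le\gamma\big(\tfrac12(B-B)\big)\le\pi_n.$$
Since $\Sigma^{-1}\succeq\mathrm{Id}$, the Gaussian law in Step 3 is a mixture of translates of $\gamma$. Under the joint law of $\theta$ and the data, it follows that
$$P(\theta\in B)\le2\pi_n+11/m\longrightarrow0.$$

By (13), the loss of $\hat T$ exceeds $(a\sqrt{L_n}-1)/\sqrt n$ with probability tending to one, uniformly in $\hat T$. The maximal risk is at least the Bayes risk, which proves the lemma. ∎

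**Proofs of Theorems 2 and 3.** Every $Q'\in\mathcal N_{r,\eta}(Q)$ satisfies $Q\ge e^{-2\eta}Q'$. By Lemma 2,
$$\mathcal R_{n,M}(\mathcal N_{r,\eta}(Q))\le\sup_{Q'\in\mathcal N_{r,\eta}(Q)}E_{Q'}\Delta_{n,M}\le e^{2\eta}\big(E_Q\Delta_{n,M}+n^{-1/2}\big).$$
Lemmas 4 and 5 now give Theorem 3.

The same display and Lemma 5 give $\liminf\sqrt{n/L_n}\,E_Q\Delta_{n,M}\ge e^{-2\eta}\kappa$ for every $\eta>0$. With Lemma 4, the normalised mean converges to $\kappa$. By (2), the normalised variance is at most $1/L_n\to0$. This proves Theorem 2. ∎

### A.4 Proofs for Section 5

**Proof of Corollary 2.** Let $U_n$ be the supremum in the definition of $\hat\psi_n$. The symmetrisation inequalities (van der Vaart and Wellner, 1996, Lemmas 2.3.1 and 2.3.6) give $E\Delta_n\le2EU_n$ and $EU_n\le2E\Delta_n+n^{-1/2}$.

Changing one pair $(I_i,e_i)$ changes $\Delta_n-2U_n$ by at most $5/n$. The bounded-differences inequality gives the first claim, and Theorem 1 gives the second. ∎

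**Proof of Theorem 4.** Let $B$ be a Borel subset of the neighbourhood in Assumption 2 with $p_B=P(X\in B)>0$. Let $Q_B$ be the law of $I$ given $X\in B$. Then $Q_B\langle J\rangle\le\nu(J)^2$, so $S_k(Q_B)\le\nu(\mathbb R)/\sqrt k$ for every $k$.

Condition on which $X_i$ fall in $B$, and apply Theorem 1 and Corollary 1 to that subsample. Its size has mean $np_B$ and variance at most $np_B$. Hence
$$E\Big\|\sum_i\mathbb 1\{X_i\in B\}\delta_{I_i}-np_BQ_B\Big\|\le c\sqrt{np_B\log\log(16n)}.\tag{14}$$

Put $\xi_x=\sum_iK((X_i-x)/h)\delta_{I_i}$ and $W(x)=\|\xi_x-E\xi_x\|$. Write $K=\int_0^{\sup K}\mathbb 1\{K>t\}\,dt$ and apply (14) to each level set. Uniformly over $x\in\mathcal X'$,
$$EW(x)=O\big(\sqrt{nh^d\log\log n}\big).$$

Take an $h^3$-net of $\mathcal X'$ with $O(h^{-3d})$ points. At each point apply (3), with variance bound $O(h^d)$ and $t=(3d+1)\log(1/h)$. The bandwidth conditions give $\log\log n=o(\log(1/h))$ and $\log(1/h)=o(nh^d)$. So the maximum of $W$ over the net is $O_p(\sqrt{nh^d\log(1/h)})$.

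Moving from $x$ to a nearest net point changes each kernel weight by $O(h^2)$. Only observations within $O(h)$ of that net point are affected. By Bernstein's inequality, their number is $O_p(nh^d)$ uniformly over the net. Hence $\sup_xW(x)/(nh^d)=O_p(r_n)$.

Taylor's theorem and the symmetry of $K$ give $E\xi_x\langle C\rangle/(nh^d)=p(x)P(C;x)+O(h^2)$ uniformly in $x$ and $C$. Letting $C\uparrow\mathbb R$ gives the same stochastic and bias bounds for the denominator of $P_n$. Since $p$ is bounded away from zero, part 1 follows.

For part 2 we use the argument of LPT. With probability tending to one, the error in part 1 is at most $\psi_n$. On this event $C^*(x)$ is feasible for the sample problem, so $|\hat C(x)|\le|C^*(x)|$. Also, $P(\hat C(x);x)\ge1-\alpha-2\psi_n$. Once $2\psi_n<\delta$, the separation condition forces $|\hat C(x)\triangle C^*(x)|\le\epsilon$ for every $x\in\mathcal X'$. ∎
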